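# On the largest possible benefit of an additive vertex covariate for community detection in stochastic blockmodel graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a vertex covariate affects edge probabilities, one expects that observing it will improve community detection. We determine how large the improvement can be in dense stochastic blockmodel graphs with an additive effect for matching covariate values. The criterion is the ratio of two optimal error exponents, the first with the covariate hidden and the second with it observed. For a binary covariate with frequencies $r$ and $1-r$, independent of the blocks, and edge probabilities at most $1/2$, the ratio is at least $4r(1-r)$. This holds for every number of blocks, connectivity matrix and nonzero effect size, and the constant is sharp. Under the logit or probit link, with no upper bound on the probabilities, the sharp constant is $\min(r,1-r)/\max(r,1-r)$. We also obtain both constants for any number of categories. If the categories are equally frequent within each block, the ratio equals one for every increasing link. A spectral algorithm attains the first exponent without the covariate, unless the connectivity matrix itself contains a covariate-like factor. In that case the blocks are not identifiable from the graph when the parameters are unknown.

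**Index Terms.** Community detection, stochastic blockmodel, vertex covariate, Chernoff ratio, error exponent, lower bound.

## I. Introduction

Vertices of a network often carry attributes, such as the gender of a student or the hemisphere of a brain region, that affect which edges form. The stochastic blockmodel (SBM) [1] can accommodate such an attribute by adding a constant $\beta$ to the connection probability of every pair of vertices that share it [2]. With $K$ latent blocks and $L$ attribute values, the graph is then an SBM with $KL$ classes, which we call *cells*. The inference task is to recover the $K$ original, or *induced*, blocks.

Mu et al. [3] compare two spectral algorithms for this task. One sees only the adjacency matrix. The other also sees the covariate and subtracts its estimated effect. Following [4], [5], they measure performance by a ratio of Chernoff informations between limiting Gaussian distributions. Their ratio usually favors the second algorithm, and it can be arbitrarily close to zero. This raises a question that a comparison of two particular algorithms cannot settle: how much can *any* method gain by observing the covariate?

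For an ordinary SBM, optimal error rates are governed by the Chernoff information between rows of the connectivity matrix [6]–[9]. They are attained by spectral clustering followed by likelihood refinement [10]; see [11], [12] for recent results on general SBMs. Sharp thresholds are also known for attributes that are conditionally independent of the graph given the blocks [13], [14]. There an attribute helps as a second measurement of the block. In the model of [3] it may be independent of the block, and it helps by explaining edges. For that model, including nonlinear links, Hehir et al. [15] prove that a spectral method using the covariates clusters perfectly. To our knowledge, the largest gain from observing the covariate has not been determined.

We study the ratio $\rho=E_1/E_2$ of the optimal error exponents without and with the covariate, for dense graphs with fixed parameters. Suppose the covariate is independent of the blocks, and that its most and least frequent values have proportions $r^+$ and $r^-$. Our main result is that, in the model of [3] with edge probabilities at most $1/2$,

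$$\inf\rho=1-\frac{(r^+-r^-)^2}{r^++r^-},$$

where the infimum is over all other parameters. Thus a binary covariate split 60:40 raises the optimal exponent by at most $4.2\%$. We also find the exact infimum for the logit link, an extension suggested in [3].

In every model analyzed or simulated in [3], we obtain $\rho=1$. The covariate can still be needed to decide which cells belong together, and we characterize when this happens.

The form of the two exponents and the refinement step follow [6]–[10]. The balanced case uses the classical rearrangement principle for submodular functions [16]. The new contributions are the sharp constants, the four-point inequality behind the identity-link constant (Lemma 3), and the rule for merging cells without the covariate.

Section II defines the model, and Section III gives the algorithms. Section IV states the optimal exponents and the lower bounds on their ratio. Section V gives examples showing that the bounds are sharp, and Section VI discusses what remains open. Proofs are in the appendices.

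## II. Models and Error Criterion

A *link* is a continuous increasing bijection $h$ from an open interval onto $(0,1)$. The identity link gives the model of [3]. The logit and probit links are the logistic and normal distribution functions, with domain $\mathbb R$.

**Definition 1 (SBM with a Vertex Covariate).** Fix $K,L\ge2$, a link $h$, a symmetric $K\times K$ matrix $\mathbf B$ with distinct rows, and $\beta\ne0$. Assume that all $B_{km}$ and $B_{km}+\beta$ lie in the domain of $h$. A cell is a pair in $[K]\times[L]$, consisting of a block and a covariate *level*. Put

$$M_{(k,z),(m,w)}=h\big(B_{km}+\beta\,\mathbf 1\{z=w\}\big).$$

Vertex $i$ belongs to cell $\xi_i=(\tau_i,Z_i)$. The adjacency matrix $\mathbf A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim\text{Bernoulli}(M_{\xi_i\xi_j})$ are independent for $i<j$.

The rows of $\mathbf M$ are distinct. Indeed, equality of rows $(k,z)$ and $(\ell,z')$ with $z\ne z'$ would give $B_{km}-B_{\ell m}=\beta=-\beta$. Equality with $z=z'$ forces $k=\ell$.

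Cell $(m,w)$ has proportion $\pi_{(m,w)}=\pi_m r_{mw}>0$, where $\sum_m\pi_m=1$ and $\sum_w r_{mw}=1$. Write $r_m^+=\max_w r_{mw}$ and $r_m^-=\min_w r_{mw}$. The covariate is *independent* if $r_{mw}=r_w$ for all $m$, and *balanced* if $r_{mw}=1/L$ for all $m,w$.

All parameters are fixed as $n\to\infty$. Let $\Xi_n$ be the set of assignments in which the size of each cell $u$ is within $\sqrt n$ of $n\pi_u$. The error of an estimator is

$$\mathrm{err}_n(\hat\tau)=\max_{\xi\in\Xi_n}\mathbb P_\xi\{\hat\tau\text{ and }\tau\text{ define different partitions}\}.$$

The worst-case expected fraction of misclassified vertices, up to relabeling, lies between $\mathrm{err}_n/n$ and $\mathrm{err}_n$. It therefore has the same exponential rate.

**Definition 2 (Reducible Connectivity Matrix).** The matrix $\mathbf B$ is *reducible* if $K=K_0L$ and the blocks can be indexed by $[K_0]\times[L]$ so that

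$$B_{(j,y),(j',y')}=B^0_{jj'}+\beta'\,\mathbf 1\{y=y'\}$$

for some $\mathbf B^0$ and $\beta'$. Otherwise it is *irreducible*.

**Example 1 (Two-block Rank One Model).** Let $\mathbf B=\boldsymbol\nu\boldsymbol\nu^\top$ with $0<\nu_1<\nu_2$. Its diagonal entries differ, so it is irreducible.

**Example 2 ($K$-block Homogeneous Model).** Let $B_{kk}=a$ and $B_{k\ell}=b\ne a$ for $k\ne\ell$. Any two rows differ in exactly two entries, whereas a reducible matrix has two rows that differ in exactly $2K/L$ entries. Hence $\mathbf B$ is reducible precisely when $K=L$.

## III. Model-based Spectral Algorithms

The adjacency-only algorithm of [3] merges cells by comparing the diagonal entries of an estimate of $\mathbf M$. In Example 2 these entries are all equal. The following procedure uses the whole matrix.

**Algorithm 1: Induced blocks from the adjacency matrix**

*Input:* $\mathbf A$, $K$, $L$, $h$.

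1. Let $\hat{\mathbf P}$ be the best approximation to $\mathbf A$ of rank at most $KL$. Cluster its rows into $KL$ groups by a constant-factor approximation to $k$-means. Let $g_i$ be the group of vertex $i$.
2. Let $\hat{\mathbf M}$ be the matrix of edge densities between and within groups.
3. For each bijection from the groups to $[K]\times[L]$, fit $B_{km}+\beta\mathbf 1\{z=w\}$ to the entries of $h^{-1}(\hat{\mathbf M})$ by least squares. Keep a bijection with smallest residual.
4. Move each vertex $i$ to a group $g$ maximizing
$$\sum_{j\ne i}\Big[A_{ij}\log\hat M_{g,g_j}+(1-A_{ij})\log(1-\hat M_{g,g_j})\Big].$$
Output the block that Step 3 assigned to this group.

**Algorithm 2: Induced blocks from the adjacency matrix and the covariate**

*Input:* $\mathbf A$, $\mathbf Z$, $K$, $L$, $h$.

Run Algorithm 1 with two changes. In Step 3, consider only bijections that give each group its most common observed level. In Step 4, consider only groups of level $Z_i$.

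If a step is undefined, either algorithm returns an arbitrary partition. For fixed $K$ and $L$, both run in time polynomial in $n$.

## IV. Optimal Inference Performance

### A. Optimal Chernoff Ratio

*1) Main idea.* A vertex is misclassified when its edges resemble those of a cell in another block. If the covariate is observed, only cells of the same level compete. If it is hidden, cells of every level compete. The covariate therefore improves the exponent only if changing the level can partly disguise a change of block.

*2) Mathematical details.* For $p,q\in(0,1)$ and $t\in[0,1]$, let

$$D_t(p,q)=-\log\big[p^tq^{1-t}+(1-p)^t(1-q)^{1-t}\big].$$

The Chernoff information [17] per vertex between cells $u$ and $v$ is

$$C(u,v)=\max_{t\in[0,1]}\sum_{s\in[K]\times[L]}\pi_sD_t(M_{us},M_{vs}).\tag{1}$$

Define

$$E_1=\min_{k\ne\ell}\min_{z,z'}C\big((k,z),(\ell,z')\big),\qquad E_2=\min_{k\ne\ell}\min_{z}C\big((k,z),(\ell,z)\big).$$

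The *optimal Chernoff ratio* is $\rho=E_1/E_2\in(0,1]$. The next theorem justifies the name.

**Theorem 1.** *Consider the model of Definition 1.*

*(a) Every estimator based on $\mathbf A$ has $\mathrm{err}_n\ge e^{-nE_1-o(n)}$. Every estimator based on $(\mathbf A,\mathbf Z)$ has $\mathrm{err}_n\ge e^{-nE_2-o(n)}$. Both bounds hold even if the parameters are known.*

*(b) Algorithm 2 has $\mathrm{err}_n\le e^{-nE_2+o(n)}$. If $\mathbf B$ is irreducible, Algorithm 1 has $\mathrm{err}_n\le e^{-nE_1+o(n)}$.*

*(c) If $\mathbf B$ is reducible, a second model with the same $K,L,h$ gives the same law of $\mathbf A$ and different induced blocks. Every estimator using only $\mathbf A,K,L,h$ has $\mathrm{err}_n\ge1/2$ in one of the two models, for all large $n$.*

**Remark 1.** The ambiguity in (c) is bounded. If Algorithm 1 reports one partition for each bijection in Step 3, it produces a list whose length does not depend on $n$. For every $\mathbf B$, the proof of (b) shows that this list misses the true partition with probability at most $e^{-nE_1+o(n)}$.

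### B. Arbitrary Link with One Categorical Covariate

The first lower bound allows any dependence between blocks and covariate.

**Theorem 2.** *For every model of Definition 1,*

$$\rho\ \ge\ \max_{z}\,\min_m\,\min\left\{\frac{r_m^-}{r_{mz}},\ \frac{1-r_m^+}{1-r_{mz}}\right\}.\tag{2}$$

*For $L=2$ the right side is $\min_m r_m^-/r_m^+$. For every link with domain $\mathbb R$ and every distribution of an independent covariate, the right side is the infimum of $\rho$ over $K$, $\mathbf B$, $\beta$ and the block proportions.*

**Corollary 1.** *If the covariate is balanced, then $\rho=1$. If in addition $\mathbf B$ is irreducible, no estimator using $(\mathbf A,\mathbf Z)$ has a better error exponent than Algorithm 1.*

**Remark 2.** All models analyzed or simulated in [3] are balanced. By Examples 1 and 2, all are irreducible except the two-block homogeneous model with a binary covariate. There the graph cannot tell which of two binary partitions is the covariate.

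The ratio in [3] measures something different from $\rho$. It concerns two specific embeddings, and its numerator also minimizes over pairs of cells in the same block. Those pairs drive it to zero as $\beta\to0$, although confusing them causes no error in $\tau$.

### C. Identity Link with One Categorical Covariate

For the identity link, (2) can be improved substantially. The loss becomes quadratic in the imbalance.

**Theorem 3.** *Let $h$ be the identity and let all entries of $\mathbf M$ be at most $1/2$. If $\beta>0$, assume that some level is most frequent in every block. If $\beta<0$, assume that some level is least frequent in every block. (An independent covariate satisfies both conditions.) Then*

$$\rho\ \ge\ 1-\eta,\qquad \eta=\max_m\frac{(r_m^+-r_m^-)^2}{r_m^++r_m^-}.\tag{3}$$

*For every distribution of an independent covariate, $1-\eta$ is the infimum of $\rho$ over these models. It is already the infimum over two-block rank one models.*

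For an independent binary covariate with frequencies $r$ and $1-r$, the bound reads $\rho\ge4r(1-r)$. Table I lists the resulting suprema of $E_2/E_1$.

**Table I.** Largest factor by which an independent binary covariate can raise the optimal exponent.

| Split | Identity link, probabilities at most $1/2$ | Logit or probit link |
|---|---|---|
| 50:50 | $1$ | $1$ |
| 60:40 | $25/24$ | $3/2$ |
| 70:30 | $25/21$ | $7/3$ |
| 90:10 | $25/9$ | $9$ |

**Remark 3.** Replace $(\mathbf B,\beta)$ by $\varepsilon(\mathbf B,\beta)$ and let $\varepsilon\to0$. Then $C(u,v)/\varepsilon$ tends to the Chernoff–Hellinger divergence that governs exact recovery at logarithmic degree [6]. Inequality (3) therefore holds for these divergences too, and the condition that probabilities be at most $1/2$ disappears.

### D. $K$-block Homogeneous Model

In the homogeneous model with equal block sizes, even an unbalanced independent covariate leaves the exponent unchanged.

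**Proposition 1.** *In Example 2, let $\pi_m=1/K$ and let the covariate be independent, with any distribution. Then $\rho=1$ for every link.*

## V. Extremal Examples

The covariate is independent throughout this section. Examples 3 and 4 establish the sharpness claims of Theorems 3 and 2, respectively. The calculations are in Appendix C.

**Example 3 (Identity Link).** Suppose $r^+>r^-$; the balanced case is covered by Corollary 1. In Example 1 take

$$\boldsymbol\nu=\Big(\frac12,\ \frac12+\varepsilon\Big),\qquad \beta=\frac{\varepsilon\lambda}2,\qquad\lambda=\frac{r^+-r^-}{r^++r^-}.$$

Then $\rho\to1-\eta$ as $\varepsilon\downarrow0$. Here the blocks differ in expected degree. A vertex in the sparser block with the most common level resembles a vertex in the denser block with the rarest level.

**Example 4 (Link with Domain $\mathbb R$).** By shifting $\mathbf B$, assume $h(0)=1/2$. Take $K=4$, block proportions satisfying $\pi_3r^-=\pi_4(1-r^+)$, and

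$$\mathbf B=\beta\begin{bmatrix}-2&-2&-2&0\\-2&-2&-1&1\\-2&-1&1&-2\\0&1&-2&-2\end{bmatrix}.$$

As $\beta\to\infty$, $\rho$ tends to the right side of (2).

**Example 5 (Identity Link with Probabilities Near Both 0 and 1).** Take $L=2$, $K=4$ and equal block proportions. Set

$$B_{13}=\beta^2,\quad B_{23}=\beta^2+\beta,\quad B_{14}=1-\beta^2-2\beta,\quad B_{24}=1-\beta^2-\beta.$$

Extend by symmetry, and set all other entries to $1/2$. Then $\limsup_{\beta\downarrow0}\rho\le2r^-/r^+$. This is smaller than $4r^+r^-$ when $r^+>1/\sqrt2$. The restriction on probabilities in Theorem 3 therefore cannot simply be removed.

## VI. Discussion

In the dense additive model, observing a covariate can help in two ways. It tells us which partition is the covariate, which is needed exactly when $\mathbf B$ is reducible. It also prevents a change of level from disguising a change of block. The second benefit requires unequal level frequencies, and Theorems 2 and 3 give its largest size under their hypotheses.

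These statements concern exponential rates. They do not describe small samples, graphs of bounded degree, or real data for which the model fails.

Two constants remain undetermined. First, consider an independent binary covariate and the identity link with unrestricted probabilities. Theorem 2 and Examples 3 and 5 place $\inf\rho$ between $r^-/r^+$ and $\min\{4r^+r^-,\,2r^-/r^+\}$.

Second, suppose several covariates, independent of each other and of the blocks, act additively with all probabilities in $(0,1/2]$. Inequality (10) below can be applied to one covariate at a time, holding the others fixed. This bounds the corresponding ratio of Chernoff informations below by $\prod_c(1-\eta_c)$, where $\eta_c$ is the value of $\eta$ for covariate $c$. We do not know the sharp constant when two or more covariates are unbalanced.

## Appendix A. Identifiability and Optimal Exponents

**Lemma 1.** *Suppose a bijection $u\mapsto(\tau'(u),Z'(u))$ of $[K]\times[L]$ satisfies*

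$$h^{-1}(M_{uv})=B'_{\tau'(u)\tau'(v)}+\beta'\,\mathbf 1\{Z'(u)=Z'(v)\}$$

*for some $\mathbf B'$ and $\beta'$. If $\mathbf B$ is irreducible, or if $Z'$ is the true level, then the classes of $\tau'$ are the true blocks.*

*Proof.* The rows of $\mathbf M$ are distinct, so $\beta'\ne0$. Let $u=(k,z)$ and $v=(\ell,z')$ be distinct cells in one $\tau'$-class, and put $\delta_m=B_{km}-B_{\ell m}$. Subtracting their rows at $s=(m,w)$ gives

$$\delta_m+\beta\big(\mathbf 1\{w=z\}-\mathbf 1\{w=z'\}\big)=\beta'\big(\mathbf 1\{Z'(s)=Z'(u)\}-\mathbf 1\{Z'(s)=Z'(v)\}\big).\tag{4}$$

Suppose $z\ne z'$, and fix $m$. As $w$ varies, the left side takes the values $\delta_m\pm\beta$, and also $\delta_m$ if $L\ge3$. The right side can take only the values $\pm\beta'$, and also $0$ if $L\ge3$. These two sets have the same size, so they coincide. Comparing their sums gives $\delta_m=0$. This holds for every $m$, so $k=\ell$.

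Thus any two cells in a $\tau'$-class share a block or a level. It follows that each class lies within one block or within one level.

Suppose some class lies within a block. It has $L$ cells, so it is that block. Then (4), with $\delta_m=0$, shows that every true level is a $Z'$-class. Each $\tau'$-class therefore contains $L$ different levels, and so is a block.

Otherwise every class lies within a level. This is impossible if $Z'$ is the true level. It also makes the $K$ cells of level 1 a union of $\tau'$-classes. On these cells $h^{-1}(\mathbf M)$ has entries $B_{k\ell}+\beta$, so the assumed representation shows that $\mathbf B$ is reducible. ∎

### A. Proof of Theorem 1

*(a)* Let $u,v$ be cells in different blocks. For large $n$, choose two assignments in $\Xi_n$ that differ only in placing vertex 1 in $u$ or in $v$. They define different partitions. If $u$ and $v$ have the same level, they also have the same $\mathbf Z$.

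Let $Q_u,Q_v$ be the two laws of the first row of $\mathbf A$. The remaining entries are independent of this row and have the same law under both assignments. The two error probabilities therefore sum to at least $\sum_a\min\{Q_u(a),Q_v(a)\}$.

Choose $t\in(0,1)$ minimizing $N_t=\sum_aQ_u(a)^tQ_v(a)^{1-t}$. By (1), $N_t=e^{-nC(u,v)+o(n)}$. Under the product law $Q_u^tQ_v^{1-t}/N_t$, the variable $\Lambda=\log(Q_u/Q_v)$ has mean zero and variance $O(n)$. Jensen's inequality gives

$$\sum_a\min\{Q_u(a),Q_v(a)\}\ge N_t\,\mathbb E e^{-|\Lambda|}\ge N_te^{-O(\sqrt n)}.$$

Now take the pairs $u,v$ attaining $E_1$ and $E_2$.

*(b)* Put $P_{ij}=M_{\xi_i\xi_j}$ for all $i,j$. Hoeffding's inequality and a $1/4$-net of the unit sphere show that the event

$$\mathcal E=\{\|\mathbf A-\mathbf P\|\le n^{3/4}\}$$

fails with probability at most $2\cdot9^ne^{-cn^{3/2}}$. This is negligible at every exponential rate in $n$. The following estimates are deterministic on $\mathcal E$ and uniform over $\Xi_n$.

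We treat Step 1 as in [18]. Since $\mathbf P$ has rank at most $KL$, we have $\|\hat{\mathbf P}-\mathbf P\|_F^2\le8KLn^{3/2}$. The matrix of fitted cluster centers is therefore at squared Frobenius distance $O(n^{3/2})$ from $\mathbf P$.

Rows of $\mathbf P$ from different cells are at distance at least $c'\sqrt n$. All but $O(\sqrt n)$ vertices have their fitted center within $c'\sqrt n/3$ of their row. There are only $KL$ centers, so the groups match the cells bijectively, apart from $O(\sqrt n)$ vertices.

Under this matching $\hat{\mathbf M}=\mathbf M+o(1)$, because the sum of $\mathbf A-\mathbf P$ over any product of two vertex sets is at most $n^{7/4}$ in absolute value.

In Step 3, the true bijection has residual $o(1)$. Any bijection that does not represent $h^{-1}(\mathbf M)$ exactly has residual bounded away from zero. By Lemma 1, Step 3 merges the groups correctly under the hypotheses of (b).

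Let $\mathcal L_i(v)$ be the log-likelihood of row $i$ under cell $v$, computed with the true $\mathbf M$ and the true cells of the other vertices. The entries of $\mathbf M$ lie in $(0,1)$. The scores in Step 4 therefore differ from $\mathcal L_i(v)$ by at most a deterministic $\epsilon_n=o(n)$.

Hence, on $\mathcal E$, moving a vertex $i$ from its cell $u$ to $v$ requires $\mathcal L_i(v)-\mathcal L_i(u)\ge-2\epsilon_n$. By Markov's inequality, for every $t\in[0,1]$ the unconditional probability of this inequality is at most

$$e^{2\epsilon_n}\,\mathbb E e^{(1-t)(\mathcal L_i(v)-\mathcal L_i(u))}=\exp\Big(2\epsilon_n-\sum_{j\ne i}D_t(M_{u\xi_j},M_{v\xi_j})\Big).$$

Optimizing over $t$ gives $e^{-nC(u,v)+o(n)}$. Take a union bound over $i$ and over cells $v$ in other blocks. For Algorithm 2, only cells of the same level enter this bound.

*(c)* If $\mathbf B$ is reducible, index the cells by triples $(j,y,z)$. The entries of $h^{-1}(\mathbf M)$ are

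$$B^0_{jj'}+\beta'\mathbf 1\{y=y'\}+\beta\mathbf 1\{z=z'\}.$$

Declare $(j,z)$ to be the block and $y$ to be the covariate. The rows of $\mathbf M$ are distinct, so $\beta'\ne0$ and the new connectivity matrix has distinct rows. This is a valid model with the same law of $\mathbf A$ and a different partition. The two error probabilities sum to at least one. ∎

## Appendix B. Geometry of the Chernoff Divergence

Since $D_0=D_1=0$, fix $t\in(0,1)$ and write $D=D_t$. Let $\theta,\phi$ be the log-odds of $p,q$, and put $\Psi(\theta)=\log(1+e^\theta)$. Then

$$D(p,q)=t\Psi(\theta)+(1-t)\Psi(\phi)-\Psi\big(t\theta+(1-t)\phi\big).\tag{5}$$

In particular, $D_t$ is nonnegative and concave in $t$, and $D_t(p,q)=D_{1-t}(q,p)$.

Let $\mu=\Psi'(t\theta+(1-t)\phi)$, which lies between $p$ and $q$. Differentiation gives

$$\partial_qD=\frac{(1-t)(q-\mu)}{q(1-q)},\qquad \kappa(p,q):=-\partial_p\partial_qD=\frac{t(1-t)\,\mu(1-\mu)}{p(1-p)\,q(1-q)}>0.\tag{6}$$

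Integrating $\kappa$ over a rectangle shows that

$$D(p',q)+D(p,q')\ge D(p',q')+D(p,q)\quad\text{if }(p'-p)(q'-q)\ge0.\tag{7}$$

Fix blocks $k\ne\ell$. For a given $m$, put

$$p=h(B_{km}),\quad p'=h(B_{km}+\beta),\quad q=h(B_{\ell m}),\quad q'=h(B_{\ell m}+\beta).$$

These numbers satisfy the condition in (7). For the cells $(k,z)$ and $(\ell,z')$, the sum in (1) is $\sum_m\pi_mG_m(z,z')$, where

$$\begin{aligned}G_m(z,z)&=r_{mz}D(p',q')+(1-r_{mz})D(p,q),\\ G_m(z,z')&=r_{mz}D(p',q)+r_{mz'}D(p,q')+(1-r_{mz}-r_{mz'})D(p,q),\qquad z\ne z'.\end{aligned}\tag{8}$$

### A. Proof of the Lower Bound in Theorem 2

For $z\ne z'$, reduce the first two coefficients in (8) to their minimum and apply (7). This gives

$$G_m(z,z')\ge r_m^-D(p',q')+(1-r_m^+)D(p,q).$$

The same bound is immediate for $z=z'$.

Let $c$ be the right side of (2), attained at the level $z_0$. The last display is at least $c\,G_m(z_0,z_0)$ for every $m$ and $t$. Summing over $m$ and maximizing over $t$ gives

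$$C\big((k,z),(\ell,z')\big)\ge c\,C\big((k,z_0),(\ell,z_0)\big)\ge cE_2.$$

This proves (2). For a balanced covariate $c=1$, so Corollary 1 follows using Theorem 1. ∎

### B. Proof of the Lower Bound in Theorem 3

The preceding argument discards the excess weight of the more frequent level. To use that weight, we compare $D$ with a quadratic divergence, for which $\kappa$ is constant.

**Lemma 2.** *On the region $0<p\le q\le1/2$:*

*(i) $\partial_p\kappa\le0$ and $(\partial_p+\partial_q)\kappa\le0$;*

*(ii) $D(p,q)/(q-p)^2$ is nonincreasing in $q$ for $q>p$.*

*Proof.* (i) From (6),

$$\partial_p\log\kappa=\frac{t(1-2\mu)-(1-2p)}{p(1-p)},\qquad\partial_q\log\kappa=\frac{(1-t)(1-2\mu)-(1-2q)}{q(1-q)}.$$

The first numerator is nonpositive because $p\le\mu\le1/2$. Since $p(1-p)\le q(1-q)$, the sum of the two derivatives is at most

$$\frac{(1-2\mu)-(1-2p)-(1-2q)}{q(1-q)}\le0.$$

(ii) Let $\Delta=q-p$, let $T\sim\text{Beta}(t,1-t)$, and put $X=p+T\Delta$. Euler's beta integral gives $\mathbb E[1/X]=p^{t-1}q^{-t}$. Taking expectations in the identity

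$$Tp+(1-T)q-\frac{pq}{X}=\frac{T(1-T)\Delta^2}{X}$$

therefore gives

$$tp+(1-t)q-p^tq^{1-t}=\mathbb E\,\frac{T(1-T)\Delta^2}{X}.$$

Add the same formula for $1-p$ and $1-q$. With $H=1-e^{-D(p,q)}$, we obtain

$$H=\mathbb EY,\qquad Y=\frac{T(1-T)\Delta^2}{X(1-X)}.$$

Because $q\le1/2$, we have $1-2X\ge2(q-X)=2(1-T)\Delta$. Hence

$$\Delta\,\partial_qY=2Y-Y\,\frac{T\Delta(1-2X)}{X(1-X)}\le2Y-2Y^2.$$

Jensen's inequality gives $\Delta\,\partial_qH\le2H(1-H)$. It follows that

$$\Delta\,\partial_qD=\frac{\Delta\,\partial_qH}{1-H}\le2H\le2D,$$

which is the claim. ∎

**Lemma 3 (Four-point Inequality).** *Let $\gamma>0$, let $x,y\in(0,\frac12-\gamma]$, and let $\alpha\ge\alpha'>0$. Put $D^{\rm lo}=D(x,y)$ and $D^{\rm hi}=D(x+\gamma,y+\gamma)$. Then $D^{\rm hi}\le D^{\rm lo}$, and*

$$\alpha D(x+\gamma,y)+\alpha'D(x,y+\gamma)\ \ge\ \alpha D^{\rm hi}+\alpha'D^{\rm lo}-\frac{(\alpha-\alpha')^2}{\alpha+\alpha'}\,D^{\rm hi}.$$

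*The inequality remains true if the two weights on its left side are exchanged.*

*Proof.* Both $D$ and $\partial_qD$ vanish on the diagonal. For $x\le y$, it follows that $D(x,y)$ is the integral of $\kappa$ over the triangle $\{x\le p\le q\le y\}$. Translating this triangle and using Lemma 2(i) gives $D^{\rm hi}\le D^{\rm lo}$. The symmetry $D_t(p,q)=D_{1-t}(q,p)$ covers $x>y$. It also reduces the last assertion of the lemma to the displayed inequality.

Put $x'=x+\gamma$ and $\delta=y-x$, and define

$$S=D^{\rm hi}-D(x',y),\qquad R=\int_x^{x'}\!\!\int_y^{y+\gamma}\kappa(p,q)\,dq\,dp\ge0.$$

Then $D(x,y+\gamma)=D^{\rm lo}+S+R$. We must therefore prove

$$(\alpha-\alpha')S-\alpha'R\le\frac{(\alpha-\alpha')^2}{\alpha+\alpha'}\,D^{\rm hi}.\tag{9}$$

*Case 1: $\delta\le0$.* Here $y<y+\gamma\le x'$. By (6), $D(x',\cdot)$ decreases on $(0,x']$. Thus $S\le0$, and (9) holds.

*Case 2: $\delta\ge\gamma$.* Now $S$ is the integral of $\kappa$ over the trapezoid

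$$\mathcal S=\{(p,q):y\le q\le y+\gamma,\ x'\le p\le q\},$$

which has area $\gamma\delta-\gamma^2/2$. Let $\bar\kappa$ be the average of $\kappa$ on $\mathcal S$. We claim that

$$D^{\rm hi}\ge\bar\kappa\,\delta^2/2\qquad\text{and}\qquad R\ge\bar\kappa\,\gamma^2.$$

For the first claim, Lemma 2(ii) gives $D(x',y)\ge(\delta-\gamma)^2D^{\rm hi}/\delta^2$. Thus $S\le(2\gamma\delta-\gamma^2)D^{\rm hi}/\delta^2$, as required.

For the second, let $q$ be uniform on $[y,y+\gamma]$. Let $\tilde q$ have density proportional to $\tilde q-x'$ on the same interval. This density is increasing, so the two can be coupled with $\tilde q\ge q$. Let $U$ be an independent uniform variable on $[0,1]$, and set

$$p=x'-\gamma U,\qquad\tilde p=\tilde q-U(\tilde q-x').$$

Then $(p,q)$ is uniform on the square defining $R$, and $(\tilde p,\tilde q)$ is uniform on $\mathcal S$. Since $q\ge x'$ and $\tilde q\le q+\gamma$,

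$$q-p=q-x'+\gamma U\ge U(q+\gamma-x')\ge\tilde q-\tilde p.$$

Using the two assertions of Lemma 2(i), we obtain

$$\kappa(p,q)\ge\kappa(p+\tilde q-q,\tilde q)\ge\kappa(\tilde p,\tilde q).$$

Taking expectations proves the second claim.

The two claims, together with maximization of a quadratic in $\gamma$, give

$$(\alpha-\alpha')S-\alpha'R\le\bar\kappa\Big[(\alpha-\alpha')\gamma\delta-\frac{\alpha+\alpha'}2\gamma^2\Big]\le\frac{(\alpha-\alpha')^2}{\alpha+\alpha'}\cdot\frac{\bar\kappa\delta^2}2\le\frac{(\alpha-\alpha')^2}{\alpha+\alpha'}D^{\rm hi}.$$

*Case 3: $0<\delta<\gamma$.* The square defining $R$ contains $[x'-\delta,x']\times[x',x'+\delta]$. Apply the second claim of Case 2 with $(x,y,\gamma)$ replaced by $(x'-\delta,x',\delta)$. The trapezoid is then the triangle defining $D^{\rm hi}$, so $R\ge2D^{\rm hi}$.

Also $S\le D^{\rm hi}$. The left side of (9) is therefore at most $(\alpha-3\alpha')D^{\rm hi}$. This suffices, because $(\alpha-3\alpha')(\alpha+\alpha')=(\alpha-\alpha')^2-4\alpha'^2$. ∎

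We now prove (3). Let $z_0$ be the level in the hypothesis of Theorem 3. Fix $m$, and put $\gamma=|\beta|$, $x=\min(p,p')$ and $y=\min(q,q')$. By (8),

$$G_m(z_0,z_0)=\omega_0D^{\rm hi}+(1-\omega_0)D^{\rm lo},\qquad\omega_0=\begin{cases}r_m^+,&\beta>0,\\1-r_m^-,&\beta<0.\end{cases}$$

For $z\ne z'$, let $\alpha\ge\alpha'$ be the two numbers $r_{mz},r_{mz'}$. The quantity $(\alpha-\alpha')^2/(\alpha+\alpha')$ increases with $\alpha$ and decreases with $\alpha'$, so it is at most $\eta$. Applying Lemma 3 to the first two terms of (8) yields

$$G_m(z,z')\ge\omega D^{\rm hi}+(1-\omega)D^{\rm lo}-\eta D^{\rm hi}.$$

Here $\omega=\alpha$ if $\beta>0$, and $\omega=1-\alpha'$ if $\beta<0$. For $z=z'$ the same bound holds with $\omega=r_{mz}$ or $\omega=1-r_{mz}$, respectively.

In every case $\omega\le\omega_0$. Since $D^{\rm hi}\le D^{\rm lo}$,

$$G_m(z,z')\ge G_m(z_0,z_0)-\eta D^{\rm hi}\ge(1-\eta)\,G_m(z_0,z_0).\tag{10}$$

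Summing over $m$ and maximizing over $t$ gives $E_1\ge(1-\eta)E_2$. ∎

### C. Proof of Proposition 1

Put $d_0=D_{1/2}(h(a),h(b))$ and $d_1=D_{1/2}(h(a+\beta),h(b+\beta))$. For cells $(k,z)$ and $(\ell,z)$, only $m\in\{k,\ell\}$ contributes to (1). The resulting sum is concave in $t$ and symmetric about $1/2$. Hence

$$C\big((k,z),(\ell,z)\big)=\frac2K\big[r_zd_1+(1-r_z)d_0\big].$$

For $z\ne z'$, take $t=1/2$ and retain only $m\in\{k,\ell\}$. By (7), (8) and the symmetry of $D_{1/2}$,

$$C\big((k,z),(\ell,z')\big)\ge\frac1K\big[(r_z+r_{z'})(d_0+d_1)+2(1-r_z-r_{z'})d_0\big].$$

The right side is the average of the same-level values at $z$ and $z'$. It is therefore at least $E_2$. ∎

## Appendix C. Details of the Extremal Examples

We use one fact about limits. If nonnegative concave functions on $[0,1]$ converge pointwise on $(0,1)$ to a finite function $f$, their maxima converge to $\sup_{(0,1)}f$. Indeed, the convergence is uniform on $[\epsilon,1-\epsilon]$. By concavity, the maximum on that interval is at least $1-\epsilon$ times the maximum on $[0,1]$.

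### A. Example 3

All entries of $\mathbf M$ tend to $1/4$. By (5), for such arguments,

$$D_t(p,q)=\tfrac83\,t(1-t)(p-q)^2(1+o(1))$$

uniformly in $t$. Moreover,

$$M_{(2,z'),(m,w)}-M_{(1,z),(m,w)}=\frac\varepsilon2\Big[1+\lambda\big(\mathbf 1\{w=z'\}-\mathbf 1\{w=z\}\big)+O(\varepsilon)\Big].$$

Thus $E_2=(1+o(1))\varepsilon^2/6$. Taking $r_z=r^+$ and $r_{z'}=r^-$ gives

$$E_1\le\frac{\varepsilon^2}6\Big[1-2\lambda(r^+-r^-)+\lambda^2(r^++r^-)+o(1)\Big]=\frac{\varepsilon^2}6\,(1-\eta+o(1)).$$

Together with (3), this proves $\rho\to1-\eta$.

### B. Example 4

First consider blocks 1 and 2. The limit of $(p,p',q,q')$ in (8) is

- $(0,0,0,0)$ for $m=1,2$;
- $(0,0,0,\frac12)$ for $m=3$;
- $(\frac12,1,1,1)$ for $m=4$.

For $t\in(0,1)$ and all $z,z'$, equal or not, it follows that

$$\sum_m\pi_mG_m(z,z')\to\big[\pi_3r_{z'}(1-t)+\pi_4(1-r_z)t\big]\log2.$$

With $c=\pi_3r^-\log2$, we obtain

$$C\big((1,z),(2,z')\big)\to c\,\max\Big\{\frac{r_{z'}}{r^-},\ \frac{1-r_z}{1-r^+}\Big\}.$$

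For every other pair of blocks, the Chernoff information tends to infinity, because some column has limiting probabilities $0$ and $1$. For a pair containing block 3, use a column in block 3 whose level differs from that of the other cell. For block 4 against block 1 or 2, use the column in block 4 with the level of the latter cell.

Hence

$$E_1\to c,\qquad E_2\to c\,\min_z\max\Big\{\frac{r_z}{r^-},\ \frac{1-r_z}{1-r^+}\Big\}.$$

The ratio of these limits is the right side of (2).

### C. Example 5

For pairs of blocks other than $\{1,2\}$, the Chernoff information stays bounded away from zero as $\beta\downarrow0$.

For blocks 1 and 2, the columns $m=1,2$ contribute $O(\beta^2)$. For $m=3$, $(p,p',q,q')/\beta\to(0,1,1,2)$. For $m=4$, the complementary probabilities divided by $\beta$ tend to $(2,1,1,0)$.

The divergence is unchanged by complementing both arguments. Also, if $p/\beta\to x$ and $q/\beta\to y$, then $D_t(p,q)/\beta\to tx+(1-t)y-x^ty^{1-t}$ for $t\in(0,1)$. Therefore

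$$\frac4\beta\sum_m\pi_mG_m(z,z')\to\begin{cases}2r_{z'},&z\ne z',\\ r_z(2-2^{1-t})+(1-r_z)(2-2^t),&z=z'.\end{cases}$$

Letting $t$ approach $0$ or $1$ shows that the second expression has supremum at least $r^+$. Thus $\liminf4E_2/\beta\ge r^+$ and $\limsup4E_1/\beta\le2r^-$, as claimed.
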